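\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[algo2e,ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{problem*}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Online Allocation of Reusable Resources:\\ Beating One Half of the Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Bayesian online matching with reusable resources, requests of random types arrive over time. Each request can be assigned to an available resource, which earns a payoff and returns after a random duration. The model describes ride-hailing, rental services, and contextual blocking bandits. Its optimal online policy is PSPACE-hard to approximate within some constant. Several efficient algorithms collect $1/2$ of the optimal payoff but, to our knowledge, none is known to do better on general instances. We give a polynomial-time $0.553$-approximation. It allows time-varying arrival distributions, as well as payoffs and durations that depend arbitrarily on the resource, the type, and the round. The algorithm builds on the interleaved scheduling approach of Papadigenopoulos, Caramanis, and Shakkottai for recharging bandits, in which every arm follows its own LP-based schedule whether or not it is played. In our setting these schedules are no longer independent, and can even be positively correlated. We show that their correlation at most doubles the variance of any linear statistic, however long the horizon. The same method gives a $0.508$-approximation for dynamic assortment of reusable products under multinomial logit choice with arbitrary inventories, where the best guarantee we know of was also $1/2$.
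\end{abstract}

\section{Introduction}

Many platforms lend their resources instead of selling them. A driver who accepts a ride is back on the map once the passenger is dropped off. A server is released when its job ends, and a rented dress returns to the warehouse. Such a platform usually has good forecasts of its demand, but it must answer each request before seeing the next one. Every assignment therefore trades an immediate payoff against the requests that the resource will miss while it is away.

The following model of this trade-off was studied by Dickerson et al.\ \cite{DSSX18} and, in a version where customers choose from an assortment, by Rusmevichientong et al.\ \cite{RST20}.

\begin{problem*}[Bayesian online matching with reusable resources]
A platform owns $n$ {\em resources}. In each of $T$ rounds a request arrives, and its {\em type} is drawn independently from a known distribution that may depend on the round. The platform sees the type and may assign the request to one available resource. The assignment yields a payoff and keeps the resource busy for a random {\em duration}. The distributions of both are known, and depend on the resource, the type, and the round. The platform seeks to maximize its expected total payoff.
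\end{problem*}

The optimal online policy solves a dynamic program with exponentially many states. We ask what fraction of its payoff can be collected in polynomial time.

\subsection{Background and Related Work}

Dickerson et al.\ \cite{DSSX18} obtain a guarantee arbitrarily close to $1/2$ by rounding a linear program (LP). Rusmevichientong et al.\ \cite{RST20} collect $1/2$ of the optimal policy's payoff in the assortment version, using linear approximations of the value function. The same constant appears in the work of Baek and Ma \cite{BM22} and of Feng et al.\ \cite{FNS22}; the guarantee of the latter improves when every resource has many identical copies. For i.i.d.\ types and deterministic durations of at most $d$ rounds that depend only on the resource, the problem is the planning version of contextual blocking bandits. There, Basu et al.\ \cite{BPCS21} obtain the ratio $d/(2d-1)$, which again tends to $1/2$.

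Against a benchmark that knows the future, $1/2$ cannot be improved, because the problem contains the classical prophet inequality. Against the optimal online policy there is no such obstruction. For resources that {\em never return}, Papadimitriou et al.\ \cite{PPSW21} prove that some constant approximation is PSPACE-hard, and give a $0.51$-approximation. Their ratio has since been raised to $0.526$ \cite{SW21}, $1-1/e$ \cite{BDM22}, $0.652$ \cite{NSW25}, and $0.678$ \cite{BDPSW25}. These analyses show that the availabilities of different resources are negatively correlated, or nearly so, and they use the fact that the set of available resources only shrinks. To the best of our knowledge, it has remained open whether any constant above $1/2$ is achievable for reusable resources. Appendix~\ref{app:related} discusses further work.

\subsection{Technical Contributions}

We answer this question positively, with a polynomial-time $0.553$-approximation for the problem stated above (Theorem~\ref{thm:matching}). We assume neither stationarity, nor large inventories, nor any particular form for the durations. We then turn to the assortment problem of \cite{RST20} under the multinomial logit (MNL) choice model. We obtain a $0.508$-approximation for arbitrary inventories, and a $0.53$-approximation when each product has a single unit (Theorem~\ref{thm:mnl}). Our main tool is a variance inequality (Lemma~\ref{lem:variance}), which takes over the role that negative correlation plays for non-reusable resources.

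\subsection{Key Ideas and Intuition}\label{sec:ideas}

\paragraph{Schedules that ignore collisions.}
Our starting point is the algorithm of Papadigenopoulos, Caramanis, and Shakkottai \cite{PCS22} for recharging bandits, which develops the interleaved scheduling of \cite{PC21}. They extract from an LP a randomized schedule for each arm, and the schedule says when the arm is a {\em candidate}. The best candidate of each round is played. A candidate that loses moves on in its schedule exactly as if it had won. This is safe, since resting can only help an arm. Collisions then have no effect on the future, and the analysis reduces to a question about the candidates of a single round.

We apply this principle to reusable resources. Each resource runs a {\em virtual} process, derived from an LP, which alternates between being a candidate and being busy. A candidate places a fractional {\em bid} on each type, and the bids of highest payoff are honored up to a total of one. Whatever part of a bid is not honored is replaced by a fictitious job. Each virtual process is therefore a Markov chain on its own.

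\paragraph{Correlation through the request.}
The schedules of \cite{PCS22} are independent, which lets the authors invoke the correlation gap. Ours all react to the same requests, and returns can make the resulting correlation positive. Consider two resources. In round 1, with equal probability, either the first gets a job of length 3 or the second gets a job of length 2. In round 2, the second gets a job of length 2 if it is available. In round 3, the two resources are either both available or both busy.

We show that this example is the worst possible for second moments. Within a round, the resources interact only through the mutually exclusive events of winning the request. This can at most double the variance of a sum. Since each virtual process is a Markov chain on its own, a martingale decomposition shows that the factor $2$ is paid only once over the whole horizon (Section~\ref{sec:variance}).

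\paragraph{Keeping a reserve.}
Payoff is lost when the bids on a type add up to more than one. We scale the LP solution by $2/3$, so that every resource is a candidate with probability at least $1/3$. A constraint valid for online policies then yields a trade-off: if the total bid can be large, its variance must be small. This bounds the expected excess by $17\%$ of the expected total (Section~\ref{sec:overflow}). In Section~\ref{sec:mnl} we treat MNL choice by applying the same bound twice.

\medskip
Proofs that do not appear in the main text are given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model and notation.}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. There are resources $i\in[n]$, all available initially, types $j\in[m]$, and rounds $t\in[T]$. The type $J_t$ of round $t$ equals $j$ with probability $p_{j,t}$, independently of the past. A dummy type with zero payoffs can represent the absence of a request.

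When a request of type $j$ is assigned to resource $i$ in round $t$, a payoff and a duration $D\in[T]$ are drawn from a distribution determined by $(i,j,t)$, independently of the past. The two may be correlated with each other. The resource is next available in round $t+D$, so $D=T$ means that it never returns. Let $w_{i,j,t}\geq 0$ be the mean payoff, and let $G_{i,j,t}(d)=\Pro[D>d]$. The numbers $p_{j,t}$, $w_{i,j,t}$, and $G_{i,j,t}(d)$ are listed in the input. A resource with several units is represented by several resources. An offer that the customer turns down is an outcome with zero payoff and $D=1$.

\paragraph{The benchmark.}
An online policy acts in round $t$ on the basis of $J_t$ and of the outcomes of earlier rounds. We denote by $\opt$ the largest expected total payoff of such a policy, with no limit on its running time. The benchmark may learn each duration immediately after the assignment. Our algorithms only need to see a resource when it returns. A {\em $c$-approximation} is an online policy with expected payoff at least $c\cdot\opt$ on every instance.

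\section{An LP Relaxation of Online Policies}\label{sec:lp}

Let $y_{i,j,t}$ stand for the probability that resource $i$ is assigned in round $t$, given that $J_t=j$. The probability that $i$ is available in round $t$ is then the affine expression
\begin{equation}\label{eq:f}
f_{i,t}=1-\sum_{s<t}\sum_{j\in[m]}p_{j,s}\,y_{i,j,s}\,G_{i,j,s}(t-s).
\end{equation}
We use the following relaxation:
\begin{align}
\underset{\mathbf{y}\succeq\mathbf{0}}{\textbf{maximize: }}&~\sum_{t\in[T]}\sum_{j\in[m]}\sum_{i\in[n]}p_{j,t}\,w_{i,j,t}\,y_{i,j,t}\tag{\textbf{LP}}\label{lp}\\
\textbf{s.t.: }&~\sum_{i\in[n]}y_{i,j,t}\leq 1\qquad\forall j,t,\tag{C.1}\label{c1}\\
&~y_{i,j,t}\leq f_{i,t}\qquad\forall i,j,t.\tag{C.2}\label{c2}
\end{align}
Constraint \eqref{c2} is the reusable form of a constraint from \cite{TT22,PPSW21}. It expresses that the availability of a resource cannot anticipate the next type. A policy that knows the future may violate it.

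\begin{restatable}{lemma}{restateLP}\label{lem:lp}
The optimal value $V^*$ of \eqref{lp} satisfies $V^*\geq\opt$.
\end{restatable}

From now on, $\mathbf y$ is an optimal solution. For a parameter $\alpha\in(0,3/4)$, define
\begin{equation}\label{eq:bids}
\eps=1-\alpha,\qquad \phi_{i,t}=\eps+\alpha f_{i,t},\qquad r_{i,j,t}=\frac{\alpha\,y_{i,j,t}}{\phi_{i,t}}.
\end{equation}
We call $r_{i,j,t}$ the {\em bid} of resource $i$ on type $j$ in round $t$. The inequalities $0\leq y_{i,j,t}\leq f_{i,t}\leq 1$ give the following.

\begin{fact}\label{fact:bids}
For all $i,j,t$, we have $\eps\leq\phi_{i,t}\leq1$ and $\alpha y_{i,j,t}\leq\phi_{i,t}-\eps$. In particular, $r_{i,j,t}\leq 1-\eps/\phi_{i,t}\leq\alpha$.
\end{fact}

\section{Improved Approximation Guarantees for Matching}\label{sec:matching}

Our algorithm, ``Bid-Then-Pretend'' (Algorithm~\ref{algo}), occupies the resources with real and fictitious jobs. A resource is a {\em candidate} in round $t$ if it has no unfinished job of either kind at the start of that round. Let $F_{i,t}\in\{0,1\}$ indicate this event.

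\begin{definition}[Allocation rule]\label{def:rule}
An {\em allocation rule} maps a round $t$ and a vector $(F_{i,t})_{i\in[n]}$ to numbers $(z_{i,j,t})_{i\in[n],j\in[m]}$ such that $0\leq z_{i,j,t}\leq r_{i,j,t}F_{i,t}$ for all $i,j$, and $\sum_i z_{i,j,t}\leq1$ for all $j$.
\end{definition}

For matching we use the {\em greedy rule}. For each type $j$, order the resources by non-increasing $w_{i,j,t}$, with ties broken by index. In this order, set
\[
z_{i,j,t}=\min\Big\{r_{i,j,t}F_{i,t},\ 1-\sum_{i'\text{ before }i}z_{i',j,t}\Big\}.
\]

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Bid-Then-Pretend}\label{algo}
\tcc{Initialization phase}
Solve the relaxation and compute the bids \eqref{eq:bids}.\;
\tcc{Online phase}
\For{$t=1,\dots,T$}{
Apply the allocation rule to get $z_{i,j,t}$ for all resources $i$ and {\em all} types $j$.\;
Set $\beta_{i,t}\gets\sum_j p_{j,t}z_{i,j,t}$ for every $i$.\;
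Observe $J_t$. Draw a {\em winner} $W_t$, equal to $i$ with probability $z_{i,J_t,t}$ and to $0$ otherwise.\;
\If{$W_t\neq0$}{Assign the request to $W_t$, which starts a real job.\;}
\For{each candidate $i\neq W_t$, independently}{
Draw a type $j$ with probability $p_{j,t}(r_{i,j,t}-z_{i,j,t})/(1-\beta_{i,t})$, and no type otherwise.\;
If $j$ is drawn, start a fictitious job on $i$, with a duration sampled according to $G_{i,j,t}$.\;
}
}
\end{algorithm2e}

By Fact~\ref{fact:bids}, we have $\beta_{i,t}\leq\sum_jp_{j,t}r_{i,j,t}\leq\alpha<1$. Hence the probabilities in the inner loop are non-negative and sum to at most one. The winner is always a candidate, and a candidate has no unfinished real job, so every assignment is feasible. Note that the draw of a losing candidate depends neither on the realized type nor on the identity of the winner.

\subsection{Approximation Analysis: Bounding the Correlation}\label{sec:variance}

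The results of this subsection hold for every allocation rule. Let $\Hist_t$ consist of everything drawn before round $t$, including durations that the algorithm has not yet observed. The {\em virtual state} $S_{i,t}$ of resource $i$ is the number of rounds, counted from $t$, that remain in its current job. Thus $S_{i,t}$ is determined by $\Hist_t$, and $F_{i,t}=1$ exactly when $S_{i,t}=0$.

We first check that competition has no effect on the law of an individual resource.

\begin{lemma}[Autonomy]\label{lem:autonomy}
For all $i$ and $t$, the conditional distribution of $S_{i,t+1}$ given $\Hist_t$ depends on $\Hist_t$ only through $S_{i,t}$. Moreover, $\E[F_{i,t}]=\phi_{i,t}$.
\end{lemma}
\begin{proof}
Condition on $\Hist_t$. If $S_{i,t}\geq1$, then $S_{i,t+1}=S_{i,t}-1$. Otherwise $i$ is a candidate, and it wins with probability $\beta_{i,t}$. It starts a job of type $j$, real or fictitious, with probability
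\[
p_{j,t}z_{i,j,t}+(1-\beta_{i,t})\cdot\frac{p_{j,t}(r_{i,j,t}-z_{i,j,t})}{1-\beta_{i,t}}=p_{j,t}\,r_{i,j,t}.
\]
For both kinds of job, the duration $D$ follows $G_{i,j,t}$ and $S_{i,t+1}=D-1$. If no job starts, then $S_{i,t+1}=0$. This proves the first claim.

We prove the second claim by induction on $t$. Suppose that it holds for all $s<t$. Then $i$ starts a job of type $j$ in round $s$ with probability $\phi_{i,s}p_{j,s}r_{i,j,s}=\alpha p_{j,s}y_{i,j,s}$. The jobs of $i$ do not overlap, so
\[
\Pro[F_{i,t}=0]=\sum_{s<t}\sum_j\alpha\,p_{j,s}\,y_{i,j,s}\,G_{i,j,s}(t-s)=\alpha(1-f_{i,t})=1-\phi_{i,t}.\qedhere
\]
\end{proof}

Next, we bound the dependence created in a single round.

\begin{lemma}\label{lem:onestep}
Let $W$ be a random element of $\{0,1,\dots,n\}$. Let $Y_1,\dots,Y_n$ be bounded random variables that are independent given $W$. Suppose that the law of each $Y_i$ given $W$ depends only on whether $W=i$. Then
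\[
\Var\Big(\sum_iY_i\Big)\leq2\sum_i\Var(Y_i).
\]
\end{lemma}
\begin{proof}
Let $\beta_i=\Pro[W=i]$, and write $\E[Y_i\mid W]=c_i+\Delta_i\mathbf 1\{W=i\}$ for constants $c_i,\Delta_i$. By the law of total variance, $\Var(Y_i)\geq\beta_i(1-\beta_i)\Delta_i^2$. For $i\neq l$, conditional independence gives
\[
\Cov(Y_i,Y_l)=\Delta_i\Delta_l\Cov\big(\mathbf 1\{W=i\},\mathbf 1\{W=l\}\big)=-\beta_i\beta_l\Delta_i\Delta_l\leq\beta_i\beta_l\,\frac{\Delta_i^2+\Delta_l^2}{2}.
\]
We sum over ordered pairs and use $\sum_{l\neq i}\beta_l\leq1-\beta_i$:
\[
\sum_{i\neq l}\Cov(Y_i,Y_l)\leq\sum_i\beta_i\Delta_i^2\sum_{l\neq i}\beta_l\leq\sum_i\Var(Y_i).
\]
Adding the diagonal terms finishes the proof.
\end{proof}

Autonomy now lets us pass from one round to the whole horizon without any further loss.

\begin{lemma}[Variance at most doubles]\label{lem:variance}
For every round $\tau$ and all real numbers $c_1,\dots,c_n$,
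\[
\Var\Big(\sum_ic_iF_{i,\tau}\Big)\leq2\sum_ic_i^2\,\phi_{i,\tau}(1-\phi_{i,\tau}).
\]
\end{lemma}
\begin{proof}
For $t\leq\tau$, let $M_{i,t}=c_i\,\E[F_{i,\tau}\mid\Hist_t]$. This is a martingale in $t$. It starts at a constant and ends at $c_iF_{i,\tau}$. By Lemma~\ref{lem:autonomy} and backward induction on $t$, the variable $M_{i,t}$ is a deterministic function of $S_{i,t}$ alone.

Fix $t<\tau$, and condition on $\Hist_t$ and $W_t$. The next state of a non-candidate is deterministic. The next state of the winner is a function of $J_t$ and of the real duration. The next state of any other candidate is a function of its own fresh draws, whose law is fixed by $\Hist_t$. Hence $S_{1,t+1},\dots,S_{n,t+1}$ are conditionally independent, and the law of $S_{i,t+1}$ depends on $W_t$ only through whether $W_t=i$. Applying Lemma~\ref{lem:onestep} conditionally on $\Hist_t$, with $Y_i=M_{i,t+1}$, we get
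\[
\Var\Big(\sum_iM_{i,t+1}\,\Big|\,\Hist_t\Big)\leq2\sum_i\Var(M_{i,t+1}\mid\Hist_t).
\]
The increments of a martingale are orthogonal. We use this first for $\sum_iM_{i,t}$ and then for each $M_{i,t}$:
\begin{align*}
\Var\Big(\sum_ic_iF_{i,\tau}\Big)&=\sum_{t<\tau}\E\Big[\Var\Big(\sum_iM_{i,t+1}\,\Big|\,\Hist_t\Big)\Big]\\
&\leq2\sum_i\sum_{t<\tau}\E\big[\Var(M_{i,t+1}\mid\Hist_t)\big]=2\sum_i\Var(c_iF_{i,\tau}).
\end{align*}
Finally, $F_{i,\tau}$ is a Bernoulli variable of mean $\phi_{i,\tau}$, by Lemma~\ref{lem:autonomy}.
\end{proof}

\subsection{Approximation Analysis: Bounding the Excess of the Bids}\label{sec:overflow}

We now fix a round $t$ and drop it from the subscripts. The sums of bids that we need to control have the following form.

\begin{definition}[Load]\label{def:load}
A {\em load} is a random variable $L=\sum_i\eta_iF_i/\phi_i$, where the $\eta_i$ are constants with $0\leq\eta_i\leq\phi_i-\eps$.
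\end{definition}

By Lemma~\ref{lem:autonomy}, such a load has mean $\sum_i\eta_i$. By Fact~\ref{fact:bids}, the total bid $\sum_{i\in A}r_{i,j}F_i$ of a fixed set $A$ on a type $j$ is a load of mean $\alpha\sum_{i\in A}y_{i,j}$. Recall that $\eps>1/4$, and define
\[
\kappa=2\eps-\frac12>0,\qquad B=\frac{4\eps}{4\eps-1}>1.
\]
The next lemma also holds for every allocation rule.

\begin{lemma}[Excess of a load]\label{lem:excess}
Let $L$ be a load of mean $\mu>0$. Let $\theta\geq1$, $\ell>0$, and $a=\theta+\ell$. Suppose that
\begin{equation}\label{eq:condition}
a\geq B\qquad\text{or}\qquad\kappa(B-a)^2\leq4\ell\mu(a-1)(B-1).
\end{equation}
Then $\E[(L-\theta\mu)^+]\leq\ell\mu$.
\end{lemma}
\begin{proof}
Let $c_i=\eta_i/\phi_i$ and $U=\sum_ic_i$, so that $L\leq U$ always. From $\eta_i\leq\phi_i-\eps$ and $\phi_i(1-\phi_i)\leq1/4$, we get
\[
c_i^2\phi_i(1-\phi_i)=c_i\eta_i(1-\phi_i)\leq c_i(\phi_i-\eps)(1-\phi_i)\leq c_i\Big(\frac14-\eps+\eps\phi_i\Big)=\eps\eta_i-\Big(\eps-\frac14\Big)c_i.
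\]
Since $\kappa B=2\eps$, Lemma~\ref{lem:variance} yields
\begin{equation}\label{eq:tradeoff}
\Var(L)\leq\kappa(B\mu-U).
\end{equation}

Let $\mathcal E$ be the event $\{L>\theta\mu\}$, and let $\pi=\Pro[\mathcal E]$. We may assume $\pi>0$. We also have $\pi<1$, because $\theta\geq1$. Define $u$ by $\E[L\mid\mathcal E]=u\mu$. Then $u>\theta$, $u\mu\leq U$, and $\E[(L-\theta\mu)^+]=\pi(u-\theta)\mu$. The law of total variance and \eqref{eq:tradeoff} give
\begin{equation}\label{eq:cantelli}
\frac{\pi}{1-\pi}\,\mu^2(u-1)^2=\Var\big(\E[L\mid\mathbf 1_{\mathcal E}]\big)\leq\Var(L)\leq\kappa\mu(B-u).
\end{equation}
In particular, $u<B$.

Suppose that the conclusion fails, so that $\pi(u-\theta)>\ell$. This rearranges to $(1-\pi)/\pi<(u-a)/\ell$. Hence $1<a<u<B$, and \eqref{eq:cantelli} implies
\[
\ell\mu(u-1)^2<\kappa(u-a)(B-u).
\]
On the other hand, the AM--GM inequality gives
\[
4(a-1)(B-1)(u-a)(B-u)\leq\big((B-1)(u-a)+(a-1)(B-u)\big)^2=(B-a)^2(u-1)^2.
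\]
The last two displays imply $4\ell\mu(a-1)(B-1)<\kappa(B-a)^2$. As $a<B$, both alternatives in \eqref{eq:condition} fail, which is a contradiction.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:matching}
With $\alpha=2/3$ and the greedy rule, Algorithm~\ref{algo} runs in polynomial time and collects an expected payoff of at least
\[
\frac{83}{150}\,V^*\geq0.553\cdot\opt
\]
on every instance of Bayesian online matching with reusable resources.
\end{theorem}
\begin{proof}
The LP has polynomial size, and each round requires only sorting and sampling.

For $\alpha=2/3$ we have $\kappa=1/6$ and $B=4$. We claim that every load $L$ of mean $\mu\leq2/3$ satisfies
\begin{equation}\label{eq:17}
\E[(L-1)^+]\leq0.17\,\mu.
\end{equation}
This is trivial if $\mu=0$. Otherwise, apply Lemma~\ref{lem:excess} with $\theta=1/\mu\geq3/2$ and $\ell=0.17$. If $a\geq4$, we are done. If $a<4$, condition \eqref{eq:condition} reads
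\[
\frac{\theta}{\theta-0.83}\cdot(3.83-\theta)^2\leq72\,\ell=12.24.
\]
Both factors on the left decrease on $[1.5,3.83)$, and their product at $\theta=1.5$ is less than $12.16$. This proves \eqref{eq:17}.

Fix a round and a type $j$. Relabel the resources in the greedy order, so that $w_{1,j}\geq\dots\geq w_{n,j}$, and set $w_{n+1,j}=0$. For $k\in[n]$, the variable $L_k=\sum_{i\leq k}r_{i,j}F_i$ is a load of mean $\frac23\sum_{i\leq k}y_{i,j}$, which is at most $2/3$ by \eqref{c1}. The greedy rule gives $\sum_{i\leq k}z_{i,j}=\min\{L_k,1\}$. Thus, by \eqref{eq:17},
\[
\E\Big[\sum_{i\leq k}z_{i,j}\Big]=\E[L_k]-\E[(L_k-1)^+]\geq0.83\cdot\frac23\sum_{i\leq k}y_{i,j}=\frac{83}{150}\sum_{i\leq k}y_{i,j}.
\]
The type of the round is independent of the set of candidates. Hence the expected payoff of the round, given that its type is $j$, equals
\begin{equation}\label{eq:abel}
\E\Big[\sum_iw_{i,j}z_{i,j}\Big]=\sum_{k\in[n]}(w_{k,j}-w_{k+1,j})\,\E\Big[\sum_{i\leq k}z_{i,j}\Big]\geq\frac{83}{150}\sum_iw_{i,j}y_{i,j}.
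\end{equation}
We multiply by $p_{j,t}$, sum over $j$ and $t$, and apply Lemma~\ref{lem:lp}.
\end{proof}

\section{Dynamic Assortment under Multinomial Logit Choice}\label{sec:mnl}

In the assortment problem of \cite{RST20}, the customer makes the final choice. The resources are partitioned into {\em products}, and $I_k\subseteq[n]$ denotes the set of units of product $k$. The units of a product share their payoff and duration distributions. No product needs more than $T$ units, so we may list the units individually.

After seeing the type $j$ in round $t$, the platform offers a set $A$ of products, each of which must have an available unit. Under the MNL model, the input contains weights $v_{k,j,t}\geq0$, and the customer picks $k\in A$ with probability
\[
\frac{v_{k,j,t}}{1+\sum_{k'\in A}v_{k',j,t}}.
\]
The customer is then assigned an available unit of $k$. With the remaining probability, the customer leaves. In this section, $\opt$ refers to the optimal online policy for this problem.

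\paragraph{The relaxation.}
We add two families of constraints to \eqref{lp}:
\begin{align}
&\sum_{i\in I_k}y_{i,j,t}\leq v_{k,j,t}\Big(1-\sum_{i\in[n]}y_{i,j,t}\Big)&&\forall k,j,t,\tag{C.3}\label{c3}\\
&y_{i,j,t}\leq v_{k,j,t}\,f_{i,t}&&\forall k,j,t\text{ and }i\in I_k.\tag{C.4}\label{c4}
\end{align}
The first is the usual sales-based constraint \cite{Top13,GRS15}. The second, like \eqref{c2}, relies on the policy being online.

\begin{restatable}{lemma}{restateLPMNL}\label{lem:lpmnl}
In the assortment problem, the optimal value of \eqref{lp} with \eqref{c3} and \eqref{c4} is at least $\opt$.
\end{restatable}

We compute the bids \eqref{eq:bids} from an optimal solution $\mathbf y$ of this program. Below we fix a round and a type, and omit both from the subscripts. Products with $v_k=0$ have zero bids by \eqref{c4}, and we ignore them.

\paragraph{Drawing the winner through an assortment.}
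The following fact is known \cite{Top13,GRS15}. We include its proof for completeness.

\begin{restatable}{fact}{restateImplement}\label{fact:implement}
Let $h\in[0,1]$, and suppose that $0\leq q_k\leq v_kh$ for all $k$ and $\sum_kq_k\leq1-h$. Then one can efficiently sample an assortment, containing only products with $q_k>0$, such that the customer picks each product $k$ with probability exactly $q_k$.
\end{restatable}

We define the {\em capped rule} accordingly. It uses a number $h\in[0,1]$, chosen below as a function of $\bar x=\sum_iy_i$. Let $R_k=\sum_{i\in I_k}r_iF_i$ be the total bid of product $k$. Go through the products in a fixed order of non-increasing mean payoff, and set
\[
q_k=\min\Big\{R_k,\ v_kh,\ 1-h-\sum_{k'\text{ before }k}q_{k'}\Big\},\qquad z_i=q_k\cdot\frac{r_iF_i}{R_k}\quad\text{for }i\in I_k,
\]
with $z_i=0$ if $R_k=0$. This is an allocation rule in the sense of Definition~\ref{def:rule}.

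To draw the winner in Algorithm~\ref{algo}, we offer the random assortment of Fact~\ref{fact:implement}. Every offered product has a candidate unit, so the offer is feasible. If the customer picks $k$, we hand over unit $i\in I_k$ with probability $z_i/q_k$. Unit $i$ then wins with probability $z_i$, as the algorithm prescribes. Lemmas~\ref{lem:autonomy}, \ref{lem:variance}, and~\ref{lem:excess} therefore apply unchanged.

\paragraph{Splitting the capacity.}
Let $A$ be a prefix of the order on products, and let $L_A=\sum_{k\in A}R_k$. The capped rule gives $\sum_{k\in A}q_k=\min\{1-h,\sum_{k\in A}\min\{R_k,v_kh\}\}$, and so
\begin{equation}\label{eq:twocaps}
\sum_{k\in A}q_k\geq L_A-\big(L_A-(1-h)\big)^+-\sum_{k\in A}v_k\Big(\frac{R_k}{v_k}-h\Big)^+.
\end{equation}
Here $L_A$ is a load of mean at most $\alpha\bar x$. The variable $R_k/v_k$ is a load as well: its coefficients are $\eta_i=\alpha y_i/v_k$ for $i\in I_k$, and these are at most $\alpha f_i=\phi_i-\eps$ by \eqref{c4}. Its mean is at most $\alpha(1-\bar x)$, by \eqref{c3}. The next lemma divides the unit capacity so that both kinds of load have a small excess.

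\begin{restatable}{lemma}{restateSplit}\label{lem:split}
Let $\alpha=0.52$, $d=B-1/\alpha$, and $\Gamma(x)=\alpha Bx-\alpha d\,(3x^2-2x^3)$. Then $\Gamma$ is increasing on $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(x)+\Gamma(1-x)=1$. Moreover, for $x\in[0,1]$, every load $L$ of mean at most $\alpha x$ satisfies
\[
\E[(L-\Gamma(x))^+]\leq0.011\cdot\E[L].
\]
\end{restatable}

When every product has one unit, the last term of \eqref{eq:twocaps} can be made to vanish. In that case we use a different estimate.

\begin{restatable}{lemma}{restateUnit}\label{lem:unit}
Let $\alpha=4/7$. For $x\in[0,1]$, every load $L$ of mean at most $\alpha x$ satisfies
\[
\E\Big[\Big(L-\frac{\eps}{1-\alpha x}\Big)^+\Big]\leq\frac{1}{14}\,\E[L].
\]
\end{restatable}

\begin{theorem}\label{thm:mnl}
Dynamic assortment of reusable products under MNL choice admits a polynomial-time $0.508$-approximation for arbitrary inventories. If every product has a single unit, it admits a polynomial-time $0.53$-approximation.
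\end{theorem}
\begin{proof}
It suffices to show that, for every round, type, and prefix $A$,
\begin{equation}\label{eq:prefix}
\E\Big[\sum_{k\in A}q_k\Big]\geq c\sum_{k\in A}\sum_{i\in I_k}y_i.
\end{equation}
Indeed, summation by parts as in \eqref{eq:abel}, together with Lemma~\ref{lem:lpmnl}, then gives a $c$-approximation. Recall that $\E[L_A]=\alpha\sum_{k\in A}\sum_{i\in I_k}y_i$.

For arbitrary inventories, take $\alpha=0.52$ and $h=\Gamma(1-\bar x)$, so that $1-h=\Gamma(\bar x)$. Apply Lemma~\ref{lem:split} to $L_A$ with $x=\bar x$, and to each $R_k/v_k$ with $x=1-\bar x$. Each of the two subtracted terms in \eqref{eq:twocaps} then has expectation at most $0.011\cdot\E[L_A]$. Thus \eqref{eq:prefix} holds with $c=0.52\cdot0.978>0.508$.

For single units, take $\alpha=4/7$ and $h=1-\eps/(1-\alpha\bar x)$. Let $I_k=\{i\}$ and $g=y_i/v_k$. By \eqref{c3} and \eqref{c4}, we have $g\leq\min\{1-\bar x,f_i\}$. Therefore
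\[
\frac{R_k}{v_k}\leq\frac{\alpha g}{\eps+\alpha f_i}\leq\frac{\alpha g}{\eps+\alpha g}\leq\frac{\alpha(1-\bar x)}{\eps+\alpha(1-\bar x)}=h,
\]
and the last term of \eqref{eq:twocaps} is zero. Lemma~\ref{lem:unit} now gives \eqref{eq:prefix} with $c=\frac47\cdot\frac{13}{14}=\frac{26}{49}>0.53$.
\end{proof}

\section*{Conclusion and Further Directions}

We have shown that an efficient algorithm can collect more than half of the payoff of the optimal online policy when resources are reusable, both in matching and in MNL assortment. The proofs let every resource follow its own schedule, as in \cite{PCS22}, and show that sharing one stream of requests costs at most a factor $2$ in variance.

We do not claim that our constants are optimal. In particular, we do not know whether the ratio for matching can be raised to $1-1/e$, or to the $0.678$ known for resources that never return \cite{BDPSW25}. Our analysis uses only two moments and the range of each load, so higher moments may help. Finally, the $1/2$ guarantee of \cite{RST20} covers choice models beyond MNL, and whether it can be improved in that generality remains open.

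\appendix

\section{Related Work}\label{app:related}

Interleaving randomly shifted schedules goes back at least to the work of Kleinberg and Immorlica \cite{KI18} on recharging bandits. The form in which losing candidates skip their turn is due to \cite{PC21}, and it was combined with LP rounding in \cite{PCS22}. Foussoul et al.\ \cite{FGPZ23} extend it to last switch dependent bandits, and we take the term ``virtual state'' from them. In these models no random request is shared by the arms, so the schedules are independent.

Several of our ingredients have counterparts for non-reusable resources. Braverman et al.\ \cite{BDM22} let resources propose to the request, and discard unmatched proposers so as to preserve the LP marginals. Our fictitious jobs are a temporary form of this discarding. Rescaling the LP solution is used in \cite{NSW25,BDPSW25}. The latter work also reduces the analysis to the expectation of a weighted sum of availabilities truncated at one, and uses variance bounds to estimate it. Those bounds rest on negative dependence, for which Lemma~\ref{lem:variance} is our substitute. Braun et al.\ \cite{BKPS24} beat $1/2$ in the presence of a different source of positive correlation, namely requests that take several non-reusable resources at once.

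For $\alpha=1/2$, the bids \eqref{eq:bids} satisfy $r_{i,j,t}\leq y_{i,j,t}$, so they never sum to more than one. No fictitious job is then created, and Algorithm~\ref{algo} essentially reduces to the attenuated rounding of \cite{DSSX18}. Reusable resources have also been studied under adversarial arrivals, against offline benchmarks; see, for example, \cite{GGI22,DFNS22}. Those results assume payoffs that do not depend on the request, and are not comparable to ours.

\section{An LP Relaxation of Online Policies: Omitted Proofs}

\restateLP*
\begin{proof}
Fix an online policy. Let $y_{i,j,t}$ be the probability that it assigns resource $i$ in round $t$ given $J_t=j$, with $y_{i,j,t}=0$ if $p_{j,t}=0$. Payoffs are drawn afresh after each assignment, so the expected payoff of the policy equals the objective value of $\mathbf y$. Constraint \eqref{c1} holds because at most one resource is assigned per round.

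Resource $i$ is unavailable in round $t$ exactly when it was assigned in some round $s<t$ with a duration larger than $t-s$. These events are disjoint for different $s$, and durations are drawn afresh. Hence $i$ is available in round $t$ with the probability $f_{i,t}$ given by \eqref{eq:f}. Availability in round $t$ is determined by earlier rounds, so it is independent of $J_t$. Since only available resources can be assigned, \eqref{c2} follows.
\end{proof}

\section{Dynamic Assortment under Multinomial Logit Choice: Omitted Proofs}

\restateLPMNL*
\begin{proof}
Fix an online policy, and let $y_{i,j,t}$ be the probability that it hands over unit $i$ in round $t$ given $J_t=j$, with $y_{i,j,t}=0$ if $p_{j,t}=0$. The proof of Lemma~\ref{lem:lp} shows that $\mathbf y$ satisfies \eqref{c1} and \eqref{c2}, and that its objective value is the expected payoff of the policy.

Condition on $J_t=j$, and drop $j$ and $t$ from the subscripts. Let $A$ be the offered set, and let $Z=1+\sum_{k\in A}v_k$. The customer leaves with probability $\E[1/Z]=1-\sum_iy_i$. Therefore
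\[
\sum_{i\in I_k}y_i=\E\Big[\frac{v_k\mathbf 1\{k\in A\}}{Z}\Big]\leq v_k\Big(1-\sum_iy_i\Big),
\]
which is \eqref{c3}. A unit $i\in I_k$ is handed over only if it is available and the customer picks $k$. The first event has probability $f_i$. Given the past and $A$, the second has probability at most $v_k/Z\leq v_k$. This proves \eqref{c4}.
\end{proof}

\restateImplement*
\begin{proof}
Label the products with $q_k>0$ as $1,\dots,K$, in non-increasing order of $u_k=q_k/v_k$. Let $u_0=1-\sum_kq_k$ and $u_{K+1}=0$. By assumption, $u_0\geq h\geq u_1$. For $l=0,\dots,K$, offer the set $\{1,\dots,l\}$ with probability $(u_l-u_{l+1})(1+\sum_{k\leq l}v_k)$. These numbers are non-negative, and their sum is $u_0+\sum_kv_ku_k=1$. The customer picks $k$ with probability $\sum_{l\geq k}(u_l-u_{l+1})v_k=u_kv_k=q_k$.
\end{proof}

\restateSplit*
\begin{proof}
For $\alpha=0.52$ we have $\kappa=0.46$, $B=48/23$, and $d=49/299<0.164$. On $[0,1]$,
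\[
\Gamma'(x)=\alpha\big(B-6dx(1-x)\big)\geq\alpha(B-3d/2)>0.
\]
The polynomial $s(x)=3x^2-2x^3$ satisfies $s(x)+s(1-x)=1$. Hence $\Gamma(x)+\Gamma(1-x)=\alpha(B-d)=1$, and clearly $\Gamma(0)=0$.

Since $\Gamma$ is increasing, it suffices to treat a load of mean exactly $\mu=\alpha x$, with $x\in(0,1]$. Put $\omega=x(3-2x)$. Then $0<\omega\leq9/8$. Also $\omega^2\leq2x$, because the maximum of $x(3-2x)^2$ on $[0,1]$ is $2$, attained at $x=1/2$.

We apply Lemma~\ref{lem:excess} with $\ell=0.011$ and $\theta=\Gamma(x)/\mu=B-d\omega$. Note that $\theta\geq B-9d/8>1.9$, so $a-1\geq0.91$. If $a\geq B$, we are done. Otherwise,
\[
0<B-a=d\omega-\ell\leq\Big(d-\frac{8\ell}{9}\Big)\omega\leq0.155\,\omega.
\]
It follows that
\[
\kappa(B-a)^2\leq0.46\cdot0.155^2\cdot2x\leq0.0222\,x,
\]
whereas
\[
4\ell\mu(a-1)(B-1)\geq4\cdot0.011\cdot0.52\,x\cdot0.91\cdot1.08\geq0.0224\,x.
\]
Thus \eqref{eq:condition} holds.
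\end{proof}

\restateUnit*
\begin{proof}
For $\alpha=4/7$ we have $\eps=3/7$, $\kappa=5/14$, and $B=12/5$. Let $\mu=\E[L]$, which we may assume is positive. Since $\mu\leq\alpha x$, it suffices to bound the excess of $L$ over $\eps/(1-\mu)$. We apply Lemma~\ref{lem:excess} with
\[
\ell=\frac1{14},\qquad\theta=\frac{3}{7\mu(1-\mu)}\geq\frac{12}{7}.
\]
Condition \eqref{eq:condition} holds if $a\geq12/5$, or if
\[
\mu\geq\Lambda(a):=\frac{25\,(12/5-a)^2}{28\,(a-1)}.
\]
The function $\Lambda$ decreases on $(1,12/5)$, and $\theta$ decreases in $\mu$ on $(0,1/2]$. If $\mu\leq0.24$, then $a>2.42$ and we are done. In the remaining cases we may assume $a<12/5$.
\begin{itemize}
\item If $0.24\leq\mu\leq0.37$, then $a\geq1.909$, and so $\Lambda(a)<0.237<\mu$.
\item If $0.37\leq\mu\leq0.43$, then $a\geq1.819$, and so $\Lambda(a)<0.369<\mu$.
\item If $\mu\geq0.43$, then $a\geq25/14$, and so $\Lambda(a)\leq1849/4312<0.429<\mu$.\qedhere
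\end{itemize}
\end{proof}

\end{document}
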